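Claude

*Autonomous unpublished manuscript*

*Statistics*

# Sharp conditions for $\mathbb L^q$ errors in nonparametric functional regression under α-mixing

**Abstract**

We determine when the pointwise $\mathbb L^q$ error of the functional kernel regression estimator keeps its Gaussian expression under arithmetic α-mixing. The setting is that of Delsol (2007): the noise has bounded conditional moments of order $p>2$ and bounded conditional cross moments, the kernel is bounded below on its support, and the bias does not dominate. For each real $q\in[2,p)$ we give two explicit conditions on the bandwidth, the mixing coefficients and the small ball probabilities of pairs. They are sufficient for general mixing rates. When the mixing coefficients and pair probabilities have power bounds, they are also necessary for the expression to hold for every process obeying these bounds.

**Résumé**

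**Conditions optimales pour les erreurs $\mathbb L^q$ en régression fonctionnelle sous α-mélange.** Dans le cadre de Delsol (2007), avec un bruit ayant un moment conditionnel borné d'ordre $p>2$, deux conditions explicites assurent l'expression gaussienne de l'erreur $\mathbb L^q$, $2\le q<p$. Pour des bornes polynomiales sur le mélange et sur les probabilités jointes de petites boules, elles sont nécessaires à sa validité sur toute la classe.

## 1. Introduction

Let $(X_i,Y_i)$ be identically distributed pairs with $Y_i=r(X_i)+\epsilon_i$ and $\mathbb E[\epsilon_i\mid X_i]=0$, where $X_i$ belongs to a semi-metric space $(E,d)$. Stationarity is not required. At a fixed point $x$, the estimator of Ferraty and Vieu [7] is
$$\hat r(x)=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i},\qquad K_i=K\Big(\frac{d(X_i,x)}{h_n}\Big),$$
with $0/0=0$.

For independent data, its mean squared error is computed in [6], and its moments are studied in [8]. Under α-mixing, asymptotic normality is proved in [9,2,13], and Doukhan and Lang [4] bound the order of the moments of such ratios. The closest result to ours is Theorem 5.1 of Delsol [2] (see also [3]), which gives the $\mathbb L^q$ errors with their constants. It needs an even integer $\ell\in(q,p)$, bounds on joint small ball probabilities up to order $\ell$, moments of the noise given the whole design, and a polynomial lower bound on the local sample size.

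We obtain the same expression without these requirements, under a criterion (Theorem 4.1) which is necessary and sufficient in classes defined by power bounds (Theorem 4.2). It also applies to exponentially small ball probabilities, which the dependent case of [2, Theorem 5.1] excludes.

## 2. Notation and main assumptions

Put $F(h)=\mathbb P(d(X,x)\le h)$, $\phi(s)=\mathbb E[r(X)-r(x)\mid d(X,x)=s]$ and $\sigma_\epsilon^2(z)=\mathbb E[\epsilon^2\mid X=z]$. We abbreviate
$$F=F(h_n),\qquad N=nF,\qquad I_i=1_{\{d(X_i,x)\le h_n\}}.$$
The following assumptions are made throughout.

* **(A1)** $r$ and $\sigma^2_\epsilon(\cdot)$ are continuous at $x$, $\sigma_\epsilon^2:=\sigma_\epsilon^2(x)>0$, and $\phi(s)=\phi'(0)s+o(s)$.
* **(A2)** For some $p>2$, $\mathbb E[|\epsilon|^p\mid X]\le C$. For $i\ne j$, $\mathbb E[(1+|\epsilon_i|)(1+|\epsilon_j|)\mid X_i,X_j]\le C$.
* **(A3)** $F(0)=0$, $N\to\infty$, $h_n=O(N^{-1/2})$, and $F(sh_n)/F(h_n)\to\tau_0(s)$ for $s\in[0,1]$.
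* **(A4)** $K$ vanishes outside $[0,1]$, is $C^1$ and non-increasing on $[0,1]$, and $K(1)>0$.

They correspond to (1)–(8) of [2], with the continuity of $r$ made explicit. Local boundedness alone would not give the stated variance: take $X$ uniform on $[-1,1]$, $x=0$ and $r=\operatorname{sign}$. Note that $F\to0$. As in [2,6], set
$$M_0=K(1)-\int_0^1(sK(s))'\tau_0(s)\,ds,\qquad M_j=K^j(1)-\int_0^1(K^j)'(s)\tau_0(s)\,ds\quad(j=1,2),$$
$$B_n=h_n\phi'(0)\frac{M_0}{M_1},\qquad Z_n=\frac{M_1\sqrt N}{\sqrt{M_2\sigma_\epsilon^2}}\big(\hat r(x)-r(x)-B_n\big).$$

Let $\alpha(k)$ be a non-increasing upper bound for the strong mixing coefficients of $(X_i,Y_i)$. Let $\Theta=\Theta_n\ge F^2$ be an upper bound for $\mathbb E I_iI_j$, $1\le i<j\le n$. Then
$$\mathbb E I_iI_{i+k}\le\theta_k:=\min\{\Theta,\;F^2+\alpha(k)\}.$$
For $2\le q<p$, define
$$m_k=\min(k,N),\qquad T_k=\max\Big\{m_k^{\frac{p-1}{p-2}},\ \big(m_k^{p-1}N^{1-q/2}\big)^{\frac1{p-q}}\Big\},\qquad \kappa=\frac{q(p+2)}{2(p-q)},$$
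$$g_k=\max\Big(1,\frac{T_k}{\sqrt N}\Big)^{q-2}\min\Big\{\theta_k,\ \alpha(k)\frac{T_k^2}{k^2}\Big\}.$$
Our two conditions are
$$\Lambda_n(q):=\frac1F\sum_{k=1}^ng_k\longrightarrow0,\tag{C1}$$
$$N^\kappa\,\alpha(\lfloor\delta n\rfloor)\longrightarrow0\quad\text{for every }\delta>0.\tag{C2}$$
The first controls clusters of visits to the ball that carry large errors of the same sign. The second controls samples in which the ball is almost empty. The quantity $\Lambda_n(q)$ is non-decreasing in $q$. Neither condition changes if $\alpha$ or $\Theta$ is multiplied by a constant.

For $a>0$ and $0<\nu\le1$, let $\mathcal P(a,\nu)$ be the class of processes satisfying (A1) and (A2), with the given $p$, for which one can take $\alpha(k)=O(k^{-a})$ and $\Theta=O(F^{1+\nu})$.

## 3. Asymptotic normality

We first identify the limit law.

**Theorem 3.1.** *Under (A1)–(A4), if $\Lambda_n(2)\to0$, then $Z_n\to\mathcal N(0,1)$ in distribution.*

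**Remark.** For any integers $u_n\ge1$,
$$\Lambda_n(2)\le u_n\Theta/F+n^{p/(p-2)}\alpha(u_n)/F.$$
Hence assumption (H1) of [2] suffices for Theorem 3.1 of that paper, and its assumption (H2) can be removed. The sum $\Lambda_n(2)$ is a localised form of the series $\sum k^{2/(p-2)}\alpha(k)$ arising from the condition of Doukhan, Massart and Rio [5].

## 4. Asymptotic expressions of $\mathbb L^q$ errors

Let $W$ be a standard normal variable. We are interested in the expression
$$\mathbb E|\hat r(x)-r(x)|^q=\mathbb E\bigg|B_n+W\sqrt{\frac{M_2\sigma_\epsilon^2}{M_1^2N}}\bigg|^q+o(N^{-q/2}).\tag{$E_q$}$$
For integer $q$, the Gaussian moment is evaluated in [2, Theorem 5.1 (ii), (iii)].

**Theorem 4.1.** *Let $2\le q<p$. Under (A1)–(A4), (C1) and (C2), the variables $|Z_n|^q$, for $n$ large, are uniformly integrable, and $(E_{q'})$ holds for all $0<q'\le q$.*

**Theorem 4.2.** *Let $2\le q<p$, $a>0$ and $0<\nu\le1$. Fix a law $\mu$ for $X$, bandwidths and a kernel satisfying (A3) and (A4). Then $(E_q)$ holds for every process of $\mathcal P(a,\nu)$ with $X\sim\mu$ if and only if (C1) and (C2) hold with $\alpha(k)=k^{-a}$ and $\Theta=F^{1+\nu}$.*

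*If either condition fails, there is a strictly stationary process of $\mathcal P(a,\nu)$ with $X\sim\mu$, $r\equiv0$ and $\sigma^2_\epsilon(\cdot)\equiv1$ such that*
$$\limsup_n\mathbb E|Z_n|^q>\mathbb E|W|^q.$$

Outside this criterion, further information on the process is therefore needed. Assumptions (11) and (12) of [2] provide such information. The next statement shows that the dependent case of [2, Theorem 5.1] remains true without its bandwidth assumption (10), and that odd values of $\ell$ are allowed.

**Proposition 4.3.** *Assume (A1)–(A4), and let the process belong to $\mathcal P(a,\nu)$ with $a>1/\nu+p/(p-2)$. Let $\ell\in[2,p)$ be an integer and $\nu_\ell>0$. Suppose that $\mathbb E I_{i_1}\cdots I_{i_\ell}\le CF^{1+\nu_\ell}$ for distinct indices, that $\mathbb E[|\epsilon_i|^\ell\mid X_1,\dots,X_n]\le C$, and that*
$$a\ge(\ell-1)\Big(\frac1{\nu_\ell}+\frac p{p-\ell}\Big).$$
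*Then $(E_q)$ holds for $0<q<\ell$.*

## 5. Explicit mixing rates

**Corollary 5.1.** *Let $2\le q<p$. The expression $(E_q)$ holds throughout $\mathcal P(a,\nu)$, for all laws of $X$, bandwidths and kernels satisfying (A3) and (A4), if and only if*
$$a>\frac{q(p-2)}{2(p-q)}\max\Big\{1+\frac1\nu,\ \frac{2(p-1)}{p-2}\Big\}\qquad\text{and}\qquad a\ge\frac{q(p+2)}{2(p-q)}.$$

For $\nu=1$ and $p\ge4$, this reads $a>q(p-1)/(p-q)$. Assumption (11) of [2] forces $a>\ell(p-1)/(p-\ell)$ for an even integer $\ell\in(q,p)$. For example, with $\nu=1$:

| | Required in [2] | Corollary 5.1 |
|---|---|---|
| $q=2,\ p=4$ | not covered | $a>3$ |
| $q=2,\ p=6$ | $a>10$ | $a>5/2$ |
| $q=4,\ p=8$ | $a>21$ | $a>7$ |

**Corollary 5.2.** *Assume (A3), (A4) and $N=n^{o(1)}$. The last condition is automatic if $F(h)=o(h^s)$ as $h\to0$ for every $s>0$. If $a>1/\nu-1$, then $(E_q)$ holds throughout $\mathcal P(a,\nu)$ for every $0<q<p$. If $a<1/\nu-1$, then for each $q\in[2,p)$ it fails for some process of the class.*

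This applies, for instance, to Brownian curves with the supremum norm at $x=0$. When $\nu=1$, any arithmetic rate is enough, even a non-summable one. Assumption (10) of [2], which asks that $nF^{1+\gamma}\to\infty$ for some $\gamma>0$, never holds when $N=n^{o(1)}$.

## 6. Proofs

Throughout, $n$ is large and $c,C$ are positive constants. We use four classical inequalities.

* **Rio** [11, Chapter 1]. If real variables $U,V$ are measurable for σ-fields with mixing coefficient $\alpha$, then $|\operatorname{Cov}(U,V)|\le4\int_0^\alpha Q_UQ_V$, where $Q_U$ is the upper quantile function of $|U|$.
* **Volkonskii–Rozanov** [14]. If $U_1,\dots,U_m$ depend on successive blocks at distance at least $L$, then $|\mathbb Ee^{\mathrm it\sum U_j}-\prod\mathbb Ee^{\mathrm itU_j}|\le16(m-1)\alpha(L)$.
* **Fuk–Nagaev** [10, Chapter 2]. For independent centred $U_j$, $s\ge1$ and $z>0$,
$$\mathbb P\Big(\Big|\sum U_j\Big|>z\Big)\le\sum\mathbb P(|U_j|>z/s)+C_s\Big(z^{-2}\sum\mathbb EU_j^2\Big)^s.$$
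* **Rosenthal** [10, Chapter 2]. For the same variables, $\mathbb E|\sum U_j|^p\le C_p\{\sum\mathbb E|U_j|^p+(\sum\mathbb EU_j^2)^{p/2}\}$.

### 6.1. Preliminary bounds

Put $r_n=\mathbb E[K_1Y_1]/\mathbb EK_1$, $D=\sum_{i\le n}K_i$ and $N'=\sum_{i\le n}I_i$. For $f\in C^1[0,1]$, Fubini's theorem gives
$$\mathbb E\big[f(d(X_1,x)/h_n)I_1\big]=f(1)F-\int_0^1f'(s)F(sh_n)\,ds.$$
Hence, as in [6], $\mathbb EK_1^j/F\to M_j>0$ and $r_n=r(x)+B_n+o(N^{-1/2})$.

Let $\xi_i$ denote either $K_i(Y_i-r_n)$ or $K_i-\mathbb EK_i$. By (A1) and (A2),
$$\mathbb E|\xi_1|^s\le CF\quad(1\le s\le p),\qquad \mathbb E|\xi_i\xi_{i+k}|\le C\theta_k,\qquad \mathbb E\xi_1^2/F\to v,$$
where $v=M_2\sigma_\epsilon^2$ or $v=M_2$ respectively. Define the non-increasing sequence
$$c_k=\min\Big\{\theta_k,\ \inf_{y>0}\big(\alpha(k)y^2+\mathbb E[\xi_1^2;|\xi_1|>y]\big)\Big\}.$$
Suppose that $U$ depends on the observations up to time $i$, that $V$ depends on those from time $i+k$ on, and that $|U|\le|\xi_i|$ and $|V|\le|\xi_{i+k}|$. The moment bounds and Rio's inequality give
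$$|\mathbb EUV-\mathbb EU\,\mathbb EV|\le Cc_k.\tag{6.1}$$
This extends to complex $U,V$ by taking real and imaginary parts.

Set $\psi(T)=\max(T^2,T^qN^{1-q/2})$ and $\gamma_k(T)=\min\{\theta_k/T^2,\alpha(k)/k^2\}$. The definitions give
$$T_k^p=m_k^{p-1}\psi(T_k),\qquad g_k=\psi(T_k)\gamma_k(T_k).\tag{6.2}$$
The sequence $T_k$ is non-decreasing and $T_{2k}\le CT_k$. Consequently
$$g_k\le Cg_j\qquad(j\le k\le4j).\tag{6.3}$$
For $k\ge N$, $T_k$ equals $T_*:=N^{(p-q/2)/(p-q)}\ge N$.

Assume (C1). Let $\bar L$ be the first integer $k\ge N$ with $\alpha(k)/k^2\le\theta_k/T_*^2$. For $N\le k<\bar L$ we have $g_k\ge\theta_k\ge F^2$, so at most $\Lambda_n(q)/F$ such integers lie in $[1,n]$. Thus $\bar L$ exists and $\bar L=o(n)$. By (6.3), $\bar Lg_{\bar L}\le CF\Lambda_n(q)$, whence
$$\delta_n:=\frac{n\alpha(\bar L)}{\bar L}=\frac{n\bar Lg_{\bar L}}{\psi(T_*)}=o\Big(\frac N{\psi(T_*)}\Big)=o(1/N).\tag{6.4}$$

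Let $A\ge1$. For $k\le N$, the choice $y=Ak^{1/(p-2)}\le AT_k/k$ gives
$$c_k\le A^2g_k+\mathbb E\big[\xi_1^2;|\xi_1|>Ak^{1/(p-2)}\big].$$
For $N\le k<\bar L$ we have $c_k\le g_k$. Therefore
$$\sum_{k<\bar L}c_k\le A^2F\Lambda_n(q)+A^{2-p}\,\mathbb E|\xi_1|^p.$$
Since $A$ is arbitrary and $c_k$ is non-increasing,
$$\sum_{k\le\rho\bar L}c_k=o(F)\quad\text{for each fixed integer }\rho\ge1.\tag{6.5}$$

For an interval $B\subset[1,n]$ of integers, write $U_B=\sum_{i\in B}\xi_i$.

**Lemma 6.1.** *Assume (C1) and fix $t$ and $\rho$. Uniformly over $|B|\le\rho\bar L$,*
$$\frac{\mathbb EU_B^2}{N}=\frac{|B|}n(v+o(1)),\qquad \mathbb Ee^{\mathrm itU_B/\sqrt N}=1-\frac{|B|}{2n}(t^2v+o(1)).$$

*Proof.* The first claim follows from (6.1) and (6.5). Put $d_j=e^{\mathrm it\xi_j/\sqrt N}-1$ and $P_j=\prod_{l<j}(1+d_l)$, all indices being in $B$. Then $P_j=1+\sum_{l<j}P_ld_l$, and
$$\mathbb Ee^{\mathrm itU_B/\sqrt N}-1=\sum_j\mathbb EP_j\,\mathbb Ed_j+\sum_{l<j}\big(\mathbb E[P_ld_ld_j]-\mathbb E[P_ld_l]\,\mathbb Ed_j\big).$$
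Since $|P_l|=1$ and $|d_l|\le|t\xi_l|/\sqrt N$, the last sum is $|B|\,o(F)/N=o(|B|/n)$ by (6.1) and (6.5). Taylor's formula at order $\min(p,3)$ gives $\mathbb Ed_j=-(t^2v+o(1))/(2n)$. Finally, the first claim gives $|\mathbb EP_j-1|\le C|B|/n=o(1)$. ∎

**Lemma 6.2.** *Let $s\ge1$, and let $L$ satisfy $\sum_{k<L}c_k\le F$. Cut a subinterval of $[1,n]$ into consecutive blocks $B$ of length $L$, the last possibly shorter. Then, for $T>0$,*
$$\mathbb P\Big(\Big|\sum_BU_B\Big|>T\Big)\le C_s\Big(\frac N{T^2}\Big)^s+C\frac{n\alpha(L)}L+\sum_B\mathbb P\Big(|U_B|>\frac T{4s}\Big).$$

*Proof.* Let $S'$ be the sum over the blocks of one parity, and $S^*$ the sum of independent copies of these block sums. Take a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. Its Fourier transform is integrable, so the Volkonskii–Rozanov inequality yields
$$\mathbb P(|S'|>T/2)\le1-\mathbb E\chi(2S'/T)\le\mathbb P(|S^*|>T/4)+Cn\alpha(L)/L.$$
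By (6.1), $\sum_B\mathbb EU_B^2\le CN$. Apply the Fuk–Nagaev inequality and add the two parities. ∎

### 6.2. Proof of Theorem 3.1

We use Bernstein's blocks. Cut $[1,n]$ alternately into blocks of lengths $\rho\bar L$ and $\bar L$. By Lemma 6.1, (6.4) and the Volkonskii–Rozanov inequality, the two resulting sums, divided by $\sqrt N$, converge in law to $\mathcal N(0,v\rho/(\rho+1))$ and $\mathcal N(0,v/(\rho+1))$. Letting $\rho\to\infty$ gives
$$N^{-1/2}\sum_{i\le n}\xi_i\to\mathcal N(0,v).$$
The second choice of $\xi_i$ shows that $D/N\to M_1$ in probability. The first choice and Slutsky's lemma give the result. ∎

### 6.3. Proof of Theorem 4.1

Let $\xi_i=K_i(Y_i-r_n)$, $S=\sum_{i\le n}\xi_i$ and $\zeta_n=\sqrt N\,S/(N+N')$. We first show that $|\zeta_n|^q$ is uniformly integrable, by proving
$$\lim_{\lambda\to\infty}\limsup_n\int_\lambda^\infty z^{q-1}\mathbb P(|\zeta_n|>z)\,dz=0.\tag{6.6}$$
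Fix $A\ge1$. The constants $C$ below depend neither on $A$ nor on $\lambda$.

*Step 1: the far tail.* Hölder's inequality gives $|S|^p\le (N')^{p-1}\sum|\xi_i|^p$, so $\mathbb E|\zeta_n|^p\le CN^{p/2}$. The range $z>AT_*/\sqrt N$ therefore contributes at most
$$CN^{p/2}(AT_*/\sqrt N)^{q-p}=CA^{q-p}.$$
The remaining range contributes at most
$$N^{-q/2}\int_{\lambda\sqrt N}^{AT_*}T^{q-1}\,\mathbb P(|S|>T)\,dT.\tag{6.7}$$
We apply Lemma 6.2 with $s=q$ and some $L\le\bar L$, as (6.5) permits. The term $(N/T^2)^q$ contributes $C\lambda^{-q}$ to (6.7). A term $\delta_n$ contributes at most $A^q\delta_n\psi(T_*)/N$, which tends to zero by (6.4).

*Step 2: the case $q=2$.* Take $L=\bar L$. The function $f(z)=\cos z-1+z^2/2$ is non-negative, and $f(z)\ge c_\lambda z^2$ for $|z|\ge\lambda/8$. The last term of Lemma 6.2 thus contributes at most
$$\frac CN\sum_B\mathbb E\big[U_B^2;|U_B|>\lambda\sqrt N/8\big]\le \frac C{c_\lambda}\sum_B\mathbb Ef(U_B/\sqrt N).$$
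This tends to zero by Lemma 6.1.

*Step 3: the case $q>2$.* Letting the block length depend on the level $T$ is an idea of Rio [11, Chapter 6]. Here we use two lengths. For $T\le AT_*$, let $j$ be the first positive integer with $AT_j\ge T$, so that $j\le\lceil N\rceil\le\bar L$. Let $L$ be the first $k\in[j,\bar L]$ with $\alpha(k)/k^2\le\theta_k/T^2$, or $L=\bar L$ if there is none.

Put $c=1/(4q)$ and suppose that $|U_B|>cT$. If $\sum_{l\in B,\,|l-i|<j}|\xi_l|>cT/2$ for some $i\in B$, then
$$\sum_{l\in B}|\xi_l|\,1_{\{|\xi_l|>cT/(8j)\}}>cT/4.$$
Otherwise $\sum_{l\in B,\,|l-i|\ge j}|\xi_l|>cT/2$ for every $i\in B$, and then
$$\sum_{i,l\in B,\ |i-l|\ge j}|\xi_i\xi_l|>c^2T^2/2.$$
Markov's inequality gives
$$\sum_B\mathbb P(|U_B|>cT)\le\frac{Cn}T\,\mathbb E\Big[|\xi_1|;|\xi_1|>\frac{cT}{8j}\Big]+\frac{Cn}{T^2}\sum_{j\le k<L}\theta_k.$$

For $j\le k<L$ we have $\theta_k/T^2=\gamma_k(T)$ and $T\le AT_k$. If $L<\bar L$, then
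$$\alpha(L)/L=L\gamma_L(T)\le2\sum_{L/2\le k\le L}\gamma_k(T),$$
and $T\le CAT_k$ for these $k$. If $L=\bar L$, then $n\alpha(L)/L=\delta_n$. Altogether,
$$\mathbb P(|S|>T)\le C\Big(\frac N{T^2}\Big)^q+C\delta_n+Cn\sum_{k\le n}\gamma_k(T)1_{\{T\le CAT_k\}}+\frac{Cn}T\,\mathbb E\Big[|\xi_1|;|\xi_1|>\frac{cT}{8j}\Big].$$
Since $q>2$, the third term contributes to (6.7) at most
$$CA^q\,nN^{-q/2}\sum_{k\le n}T_k^q\gamma_k(T_k)\le CA^q\Lambda_n(q)\longrightarrow0.$$

In the fourth term, the event forces $T/j\le C|\xi_1|$. If $j=1$, this gives $T^{q-1}\le C|\xi_1|^{q-1}$. If $j\ge2$, then $T>AT_{j-1}$ and $m_{j-1}=j-1\ge j/2$. Hence $T^{p-q}\ge A^{p-q}(j/2)^{p-1}N^{1-q/2}$, and so
$$T^{q-1}\le CA^{q-p}N^{q/2-1}|\xi_1|^{p-1}.$$
By Fubini's theorem, the fourth term contributes at most
$$CnN^{-q/2}\big(\mathbb E|\xi_1|^q+A^{q-p}N^{q/2-1}\mathbb E|\xi_1|^p\big)\le C(N^{1-q/2}+A^{q-p}).$$

In both Steps 2 and 3, the upper limit in (6.6) is at most $C(\lambda^{-q}+A^{q-p})$. Since $A$ is arbitrary, (6.6) follows.

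*Step 4: small denominators.* Fix an integer $s\ge1$. Put $n'=\lfloor n/(2s)\rfloor$ and $\mathcal G=\{D\le n'\mathbb EK_1/2\}$. Choose $s$ intervals of length $n'$ in $[1,n]$, at mutual distance at least $n'$. On $\mathcal G$, the sum of the $K_i-\mathbb EK_i$ over each of them is at most $-n'\mathbb EK_1/2\le-cN$.

By Lemma 6.2 with $L=\bar L$, Chebyshev's inequality and (6.4), each of these $s$ events has probability at most $C/N$. Applying the definition of the mixing coefficient $s-1$ times gives
$$\mathbb P(\mathcal G)\le C_sN^{-s}+s\,\alpha(n').\tag{6.8}$$
Take $s>\kappa$. Then $\mathbb P(\mathcal G)=o(N^{-\kappa})$ by (C2). Moreover $|\hat r(x)-r_n|\le|r_n|+\max_i|\xi_i|/K(1)$, whose $p$-th moment is $O(N)$. Since $\kappa(1-q/p)=q/2+q/p$, Hölder's inequality yields
$$N^{q/2}\,\mathbb E\big[|\hat r(x)-r_n|^q;\mathcal G\big]\le C\big(N^\kappa\,\mathbb P(\mathcal G)\big)^{1-q/p}\longrightarrow0.$$

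Outside $\mathcal G$ we have $D\ge c(N+N')$, so $\sqrt N|\hat r(x)-r_n|\le C|\zeta_n|$. Thus $|Z_n|^q$ is uniformly integrable. Theorem 3.1 applies because $\Lambda_n(2)\le\Lambda_n(q)$. We obtain $(E_{q'})$ along every subsequence on which the bounded sequence $\sqrt NB_n$ converges, hence along the whole sequence. ∎

### 6.4. Proof of Theorem 4.2

Sufficiency is Theorem 4.1. For necessity, we work along a subsequence on which $\Lambda_n(q)\ge c$ (Case I) or $N^\kappa n^{-a}\ge c$ (Case II). We build one stationary sequence for each $n$, then superpose independent sequences on widely separated scales. This last device is classical in counterexamples for mixing sequences; see [1].

*Step 1: marks.* An *episode* of a type with length $L$ and weight $\pi$ starts at each $t\in\mathbb Z$ with probability $\pi/L$. It covers $[t,t+L)$, marks some of these sites, and carries a symmetric random sign. Its marks have a fixed amplitude. In addition, each site receives a *background mark*, of amplitude zero, with probability $\lambda_0$. All these choices are independent.

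Let $V_i$ indicate that $i$ carries a mark. Let $R_i$ be the sum of the amplitudes at $i$, and $H_i$ the corresponding signed sum.

**Case I.** For dyadic $L\le n/2$, put
$$\beta_L=\min\Big\{\theta_L,\ L^{-a}\frac{T_L^2}{L^2}\Big\},\qquad \omega_L=\frac{L\psi(T_L)}{FT_L^2},\qquad w_L=\beta_L\omega_L.$$
Then $w_L=Lg_L/F$, so $\sum w_L\ge c$ by (6.3). Among the lengths for which $\beta_L$ lies in a given interval $(2^{-i-1},2^{-i}]$, keep only the largest. Since $\omega_{2L}\ge2\omega_L$, this retains at least a quarter of $\sum w_L$. Multiply the remaining $\beta_L$, and hence the $w_L$, by a common factor at most $1$, so that $\sum w_L$ equals a constant $w>0$. The selection ensures that
$$\sum_{L>k}\beta_L\le4\theta_k1_{\{k<n/2\}}.\tag{6.9}$$

For each remaining $L$, use episodes of weight $\pi_L=\beta_LL^2/T_L^2\le L^{-a}$. They mark each covered site independently with probability $m_L/L$, with amplitude $y_L=T_L/m_L\ge1$. The mean number of such marks at a site is $\lambda_L=\pi_Lm_L/L$. By (6.2) and $y_L^{p-2}\ge m_L$,
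$$\sum_L\lambda_Ly_L^p=Fw,\qquad \sum_L\lambda_Ly_L^2\le F\sum_L\frac{w_L}{m_L}=o(F).\tag{6.10}$$
The last equality holds because, for fixed $L$, eventually $w_L\le LF^\nu\to0$. Separating pairs of marks according to whether they come from the same episode gives, for $k\ge1$,
$$\mathbb ER_0R_k\le(\mathbb ER_0)^2+\sum_{L>k}\beta_L\le F^2+4\theta_k1_{\{k<n/2\}}.$$

To obtain the conditional bound in (A2), we add *silent* episodes, which mark all their sites with amplitude zero. Their lengths are the dyadic $L<2n$, and their weights are defined by $\sum_{L'\ge L}\pi'_{L'}=\min(\Theta,L^{-a})$. They mark a given site with probability at most $\Theta$. For $k<n/2$, one of them covers both $0$ and $k$ with probability at least $c\min(\Theta,k^{-a})$.

**Case II.** Use one type of episode, of length $2n+1$ and starting probability $N^{-\kappa}/n$. It marks only its centre, with amplitude $y=N^{(1+\kappa)/p}$, and it erases all background marks in its range. Its weight is at most $3N^{-\kappa}\le Cn^{-a}$. Here $\mathbb E|H_0|^p=F$, $\mathbb EH_0^2=o(F)$ and $\mathbb ER_0R_k=(\mathbb ER_0)^2=o(F^2)$.

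**Both cases.** Given any number $f\sim F$, choose $\lambda_0\sim F$ so that $\mathbb P(V_0=1)=f$. The background marks and silent episodes bound $\mathbb EV_0V_k$ from below, by $cF^2$ in general and by $c\theta_k$ in Case I when $k<n/2$. Counting pairs of marks and using (6.9) bounds it from above. Hence
$$c\,(F^2+\mathbb ER_0R_k)\le\mathbb EV_0V_k\le C\Theta\qquad(k\ge1).\tag{6.11}$$

Let $G_i$ be independent standard normal variables, independent of the above. Put $\eta_i=\sigma_0G_i+H_i$, where $\sigma_0^2=1-\mathbb EH_0^2/f\to1$. Given $V_0=1$, the variable $\eta_0$ is symmetric, has variance $1$, and has a bounded $p$-th moment. In Case I, the last fact follows from (6.10) and Rosenthal's inequality.

Next, $V_k$ is at most $R_k$ plus the indicator of a silent or background mark at $k$ before erasure. That indicator is independent of $R_0$ and has mean $O(F)$. So $\mathbb ER_0V_k\le\mathbb ER_0R_k+CF^2$, and the same bound holds for $\mathbb EV_0R_k$. By (6.11),
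$$\mathbb E\big[(1+|\eta_0|)(1+|\eta_k|)\mid V_0=V_k=1\big]\le C.\tag{6.12}$$
Since $\mathbb P(V_0=1,V_k=0)\ge f/2$ for $k\ne0$, we also have
$$\mathbb E\big[1+|\eta_0|\mid V_0=1,\,V_k=0\big]\le C.\tag{6.13}$$

Finally, let $\Pi_n(k)$ be the total weight of the types longer than $k$. Then
$$\Pi_n(k)\le Ck^{-a}1_{\{k<3n\}},\qquad \Pi_n(1)\to0.\tag{6.14}$$
In Case I, the limit follows from $\pi_L\le\min(L^{-a},L^2\Theta)$ and dominated convergence over dyadic $L$.

*Step 2: the excess error.* Let $K_i'$ be i.i.d. in $[K(1),K(0)]$, independent of everything above, with first two moments tending to $M_1$ and $M_2$. In this step, put $K_i=V_iK_i'$, $D=\sum_{i\le n} K_i$, $N'=\sum_{i\le n} V_i$ and
$$\tilde Z_n=\frac{M_1\sqrt N}{\sqrt{M_2}\,D}\sum_{i\le n}K_i\eta_i.$$
We claim that
$$\liminf\mathbb E|\tilde Z_n|^q>\mathbb E|W|^q.\tag{6.15}$$

Given everything except the $G_i$, the variable $\tilde Z_n$ has the law of $\varsigma W+\Xi$, where
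$$\varsigma=\frac{M_1\sigma_0\sqrt{N\sum K_i^2}}{\sqrt{M_2}\,D},\qquad \Xi=\frac{M_1\sqrt N}{\sqrt{M_2}\,D}\sum_{i\le n}K_iH_i.$$
Episodes put $o(N)$ marks in $[1,n]$ on average, and an erasure affects $[1,n]$ with probability $o(1)$. Thus $\varsigma\to1$ in probability. On $\Omega=\{1\le N'\le6N\}$, the Cauchy–Schwarz inequality gives $\varsigma\ge c$. For $q\ge2$,
$$\tfrac12\big(|u+z|^q+|u-z|^q\big)\ge(u^2+z^2)^{q/2}\ge|u|^q+z^2\max(|u|,|z|)^{q-2}.$$
Put $\Phi(t)=\max(t,t^{q/2})$. The symmetry of $W$ then gives
$$\mathbb E|\tilde Z_n|^q\ge\mathbb E\varsigma^q\;\mathbb E|W|^q+c\,\mathbb E[\Phi(\Xi^2);\Omega].$$
Fatou's lemma gives $\liminf\mathbb E\varsigma^q\ge1$, so it remains to bound the last expectation from below.

In Case I, write $\Xi=\sum_e\pm z_e$, where $z_e\ge0$ is the contribution of episode $e$. The signs are independent of $\Omega$ and of the $z_e$. Since $\Phi$ is convex and superadditive,
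$$\mathbb E[\Phi(\Xi^2);\Omega]\ge\mathbb E\Big[\sum_e\Phi(z_e^2);\Omega\Big].$$
Condition on the occurrence of a given non-silent episode of length $L$ inside $[1,n]$. Its number of marks lies in $[m_L/2,2m_L]$ with probability $1-O(1/N)$. Independently, there are at most $4N$ other marks in $[1,n]$ with probability at least $1/2$. When both happen, $\Omega$ holds and $z_e\ge cT_L/\sqrt N$. There are at least $n/2$ possible starting points, so
$$\mathbb E[\Phi(\Xi^2);\Omega]\ge c\sum_L\frac{n\pi_L}L\,\frac{\psi(T_L)}N=cw.$$

In Case II, exactly one episode has its centre in $[1,n]$ with probability at least $N^{-\kappa}/2$. Then $N'=1$ and $\Phi(\Xi^2)\ge c(\sqrt Ny)^q=cN^\kappa$. This proves (6.15) in both cases.

*Step 3: superposition.* Choose large integers $n_1<n_2<\cdots$ in the subsequence such that, with $F_j=F(h_{n_j})\le1/2$,
$$n_jF_{j+1}\le2^{-j},\qquad \Pi_{n_{j+1}}(1)\le2^{-j}(3n_j)^{-a}.$$
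In particular $F_{j+1}/F_j\to0$. Take independent sequences $(V_i^j,\eta_i^j)_i$ from Step 1, with $n=n_j$ and
$$f=f_j:=\frac{F_j-F_{j+1}}{1-F_{j+1}}\sim F_j.$$
Add an independent level $0$, with $V_i^0=1$ and i.i.d. standard normal $\eta_i^0$. By the Borel–Cantelli lemma, $J_i=\max\{j:V_i^j=1\}$ is finite. For $j\ge1$,
$$\mathbb P(J_i\ge j)=1-\prod_{l\ge j}(1-f_l)=F_j.$$

Let $\mathcal A_0=\{d(\cdot,x)>h_{n_1}\}$ and $\mathcal A_j=\{h_{n_{j+1}}<d(\cdot,x)\le h_{n_j}\}$ for $j\ge1$. Then $\mathbb P(J_i=j)=\mu(\mathcal A_j)$. With further independent variables $X_i^j\sim\mu(\cdot\mid\mathcal A_j)$, set
$$X_i=X_i^{J_i},\qquad Y_i=\epsilon_i=\eta_i^{J_i}.$$
This process is strictly stationary, with $X_i\sim\mu$, $r\equiv0$, $\sigma_\epsilon^2(\cdot)\equiv1$ and $\mathbb E[|\epsilon|^p\mid X]\le C$. We check the three remaining requirements of $\mathcal P(a,\nu)$.

*Cross moments.* For the noise, conditioning on $(X_0,X_k)$ amounts to conditioning on $(J_0,J_k)$. If $J_0=J_k\ge1$, use (6.12); level $0$ is immediate. If $J_0=j>J_k=l$, the conditioning consists of $\{V_0^j=1,V_k^j=0\}$, of $\{V_k^l=1\}$, and of events on other levels. Independence of the levels and (6.13) then give the bound. The case $J_0<J_k$ is symmetric.

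*Pair probabilities.* We have $\mathbb P(J_0=j,J_k=l)\le C\mu(\mathcal A_j)\mu(\mathcal A_l)$ for $j\ne l$. By (6.11), $\mathbb P(J_0=J_k=j)\le C\mu(\mathcal A_j)^{1+\nu}$. Since $\nu\le1$, every measurable set $\mathcal B$ satisfies
$$\mathbb P(X_0\in\mathcal B,X_k\in\mathcal B)\le C\mu(\mathcal B)^2+C\sum_j\mu(\mathcal B\cap\mathcal A_j)^2\mu(\mathcal A_j)^{\nu-1}\le C\mu(\mathcal B)^{1+\nu}.$$

*Mixing.* Delete all episodes starting at times $t\le0$. The resulting observations at times $i\ge k$ are independent of the original observations at times $i\le0$. They coincide with the original ones unless some episode covers both $0$ and $k$. The mixing coefficient at lag $k$ is therefore at most $2\sum_j\Pi_{n_j}(k)$. Let $j$ be the first level with $3n_j>k$. By (6.14) and the choice of the $n_j$, earlier levels contribute nothing, level $j$ contributes $O(k^{-a})$, and later levels contribute at most $(3n_j)^{-a}\le k^{-a}$ to the sum.

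Finally, with probability at least $1-2^{-j}$, no level above $j$ marks a site of $[1,n_j]$. This event is independent of level $j$ and of the $X_i^j$. On it, $Z_{n_j}=\tilde Z_{n_j}$ with $K_i'=K(d(X_i^j,x)/h_{n_j})$. The first two moments of $K_i'$ tend to $M_1$ and $M_2$ because $F_{j+1}/F_j\to0$. Hence $\mathbb E|Z_{n_j}|^q\ge(1-2^{-j})\,\mathbb E|\tilde Z_{n_j}|^q$. Since $B_n=0$, (6.15) contradicts $(E_q)$. ∎

### 6.5. Proofs of the corollaries

*Corollary 5.1.* Put $b=q(p-2)/(2(p-q))\ge1$. Since $m_k\le N$, we have $T_k/m_k\le m_k^{b/(p-2)}$, with equality for $k\ge N$. By (6.2), $\psi(T_k)/T_k^2=(T_k/m_k)^{p-2}/m_k$. Hence
$$g_k\le k^{b-1}\min\big\{\theta_k,\ k^{-a+2b/(p-2)}\big\},\tag{6.16}$$
and the reverse inequality holds up to a constant for $N\le k\le2N$.

The minimum is at most $\min(\Theta,k^{-a})+\min(F^2,k^{-a+2b/(p-2)})$. For $s>b$ and $z\le1$,
$$\sum_kk^{b-1}\min(z,k^{-s})\le Cz^{1-b/s}.$$
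So (C1) holds when $(1+\nu)(1-b/a)>1$ and $a-2b/(p-2)>2b$. These two inequalities form the first condition of the corollary. If $a\ge\kappa$, then $N^\kappa n^{-a}\le F^\kappa\to0$, which is (C2).

Conversely, sum the reverse of (6.16) over $N\le k\le2N$. This gives $\Lambda_n(q)\ge c$ when $a\le b(1+1/\nu)$ and $F=N^{-b/\nu}$, and also when $a\le2b(p-1)/(p-2)$ and $F=N^{-b}$. If $a<\kappa$, then (C2) fails for $N=n^{a/\kappa}$. Each choice has the form $F=n^{-u}$ with $0<u<1$. It is compatible with (A3) for $E=[0,1]$, $x=0$ and $F(h)=h^s$, with $s>0$ small enough. Theorem 4.2 concludes. ∎

*Corollary 5.2.* If $F(h)=o(h^s)$, then (A3) gives $N\le Ch_n^{-2}\le CF^{-2/s}\le Cn^{2/s}$. This proves the first assertion. If $N=n^{o(1)}$, then (C2) holds, $F=n^{-1+o(1)}$, and $1\le T_k\le n^{o(1)}$. Therefore
$$\Lambda_n(q)=n^{1+o(1)}\sum_{k\le n}\min(\Theta,k^{-a-2})=n^{1+o(1)}\,\Theta^{\frac{a+1}{a+2}}=n^{\frac{1-\nu(a+1)}{a+2}+o(1)}.$$
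Apply Theorems 4.1 and 4.2. ∎

### 6.6. Proof of Proposition 4.3

The proof of Corollary 5.1 gives $\Lambda_n(2)\to0$, so Theorem 3.1 and (6.8) apply. Taking $y=(F/\alpha(k))^{1/p}$ in the definition of $c_k$ gives
$$\sum_{k\ge1}c_k\le C\sum_{k\ge1}\min\big(\Theta,F^{2/p}k^{-a(1-2/p)}\big)\le CF^{1+\nu-\frac1a\left(1+\frac{\nu p}{p-2}\right)}=o(F).$$
Lemma 6.2 is thus available for every $L$. For $T\ge\sqrt N$, use it with $\xi_i=K_i(Y_i-r_n)$, $s=\ell$ and $L=\lceil(T^\ell/F)^{1/(a+1)}\rceil$. Then $n\alpha(L)/L\le CN/T^\ell$. We show that $\sum_B\mathbb P(|U_B|>cT)\le CN/T^\ell$ as well.

Suppose first that $L^{\ell-1}F^{\nu_\ell}\le1$. If $|U_B|>cT$, then either $\max_B|\xi_i|>cT/(2\ell)$, or the sum of $|\xi_{i_1}\cdots\xi_{i_\ell}|$ over ordered tuples of distinct indices in $B$ exceeds $(cT/2)^\ell$. By the conditional Hölder inequality, each product has mean $O(F^{1+\nu_\ell})$. Markov's inequality gives the claim.

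Otherwise,
$$T^\ell\ge cFL^{a+1}\ge cL^{a+1-(\ell-1)/\nu_\ell}\ge cL^{\ell(p-1)/(p-\ell)}.$$
Since $\mathbb E|U_B|^p\le C|B|^pF$, the sum is then at most $CNL^{p-1}/T^p\le CN/T^\ell$.

It follows that $\mathbb P(|S|>z\sqrt N)\le Cz^{-\ell}$ for $z\ge1$. This gives uniform integrability outside $\mathcal G$ for $q<\ell$. The event $\mathcal G$ depends only on the design, and $\mathbb E[|\hat r(x)-r_n|^q\mid X_1,\dots,X_n]\le C$. Its contribution is therefore at most $CN^{q/2}\,\mathbb P(\mathcal G)$. This tends to zero by (6.8) with $s=\ell$, because $a>q/2$. ∎

## 7. Conclusions and perspectives

Under (A1)–(A4) and power bounds on the dependence, conditions (C1) and (C2) describe exactly the bandwidths for which the Gaussian formula for the $\mathbb L^q$ error, $2\le q<p$, is valid on the whole class. The formula can then be used for bandwidth selection with no information on joint small ball probabilities beyond pairs.

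For $q<2$ we have only sufficient conditions, and necessity has been proved only for power bounds. Integrated errors and kernels with $K(1)=0$ are not covered. For such kernels the denominator is no longer comparable to the number of visits to the ball, and the criterion may change.
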